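# PRIMAL–DUAL CONE AFFINE SCALING FOR SEMIDEFINITE PROGRAMMING IN $O(\sqrt{n/k}\,\log(1/\epsilon))$ ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cone affine scaling solves a semidefinite program of order $n$ by repeatedly optimizing over a cone inscribed in the semidefinite cone. With second order cones, $O(\sqrt n\log(1/\epsilon))$ iterations reduce the duality gap by a factor $\epsilon$. We study what larger inscribed cones can achieve. For every $2\le k\le n$ we give an algorithm that needs $O(\sqrt{n/k}\log(1/\epsilon))$ iterations from a well centered feasible start. Each iteration minimizes the gap over one inscribed cone, and there are no centering steps. The cone can be built from polynomially many semidefinite blocks of order at most $k$, from cones of factor width $k$, or from hyperbolicity cones of degree $k$, together with their duals.

More generally, polynomially many copies of any inscribed cone with approximation ratio $\rho$, and of its dual, give $O(\sqrt\rho\log(1/\epsilon))$ iterations. Conversely, a cone of ratio $\rho$ that is chosen independently of the constraints cannot guarantee a one-step reduction factor below $(\sqrt\rho-1)/(\sqrt\rho+1)$. For the hyperbolic family, with $n$ even and $k\le n/6400$, we also prove a matching lower bound on the total number of iterations. All bounds count cone programs, not arithmetic operations.

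**AMS subject classification:** 90C22, 90C51.

**Key words.** Semidefinite Programming, Affine Scaling, Factor Width, Hyperbolicity Cones, Primal–Dual Interior Point Methods.

## 1 Introduction

A semidefinite programming (SDP) problem can be solved by optimizing over a simpler cone inside the semidefinite cone, rescaling, and repeating. Berkelaar, Sturm and Zhang [5], extending work on linear programming [22], did this with a circular cone that contains the primal and the dual variable jointly. They obtained the bound $O(\sqrt n\log(1/\epsilon))$, the same as for path-following methods. Chua [8] and Renegar and Sondjaja [19] reached this bound for symmetric and hyperbolicity cones respectively, again with second order cones.

A circular cone approximates the semidefinite cone only within a ratio of $n-1$, and better approximations have received much attention. One family consists of the cones of factor width $k$ [7]. Ahmadi and Hall [1] combined the case $k=2$ with changes of basis. Roig-Solvas and Sznaier [20] enforced convergence by inserting centering phases, and Kirschner and De Klerk [12] extended this to general $k$. A second family consists of Renegar's derivative cones [17]. The member of degree two is circular, and the members of higher degree define continuous trajectories that lead to optimality [18]. Fawzi [9] and Song and Parrilo [21] studied how closely cones with small descriptions can approximate the semidefinite cone. To our knowledge, no iteration bound below $O(\sqrt n\log(1/\epsilon))$ has been established for any of these families.

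We show that the number of iterations is governed by the *square root* of the approximation ratio. The main result, Theorem 4.4, gives the bound $O(\sqrt{n/k}\log(1/\epsilon))$ from a well centered feasible start, for every inscribed cone with a property that we call $k$-ampleness. Factor width cones and duals of derivative cones have this property. So does an explicit cone with polynomially many blocks of order $k$. From the last construction we obtain $O(\sqrt\rho\log(1/\epsilon))$ iterations for an arbitrary cone of ratio $\rho$. We also obtain $O(\sqrt{n/\log n}\,\log(1/\epsilon))$ iterations with linear programs of polynomial size as subproblems.

The steps in question are too long for the usual analysis in the Dikin ellipsoid. One step may multiply a few eigenvalues by a factor of order $k$ and move the others by order $\sqrt k$ in Euclidean norm. We therefore split a step into two parts. The first is small in spectral norm, enters the primal and the dual variable with opposite signs, and is controlled by the inscribed cone. The second is almost semidefinite, has bounded trace, and is controlled by the *dual* of the inscribed cone. Every step of this form preserves centrality, and some step of this form reduces the gap by the required amount.

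Section 2 describes the algorithm. Section 3 exhibits a good step, and Section 4 proves the iteration bound. Ample cones are constructed in Section 5, and lower bounds follow in Section 6.

Our notation is as follows. $\mathcal S^n$ is the space of symmetric matrices of order $n\ge2$, with inner product $X\bullet Y=\mathrm{tr}\,XY$, and $\mathcal S^n_+$ is the semidefinite cone. The dual of a cone $K$ is $K^*$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and

$$\|A\|_{(k)}:=\max\{\|A\|,\ \|A\|_F/\sqrt k\}$$

for any rectangular matrix $A$. The diagonal part of $Y$ is $\mathrm{Diag}\,Y$, the direct sum is $X\oplus Y$, and $s_+=\max\{s,0\}$. Throughout, $k$ is an integer with $2\le k\le n$.

## 2 Cone affine scaling with general inscribed cones

We study the pair

$$\min\{C\bullet X:\ A_j\bullet X=b_j,\ j=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^{\mathrm T}y:\ \sum_{j=1}^m y_jA_j+Z=C,\ Z\succeq0\Big\}.$$

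Let $\mathcal M$ be the set of pairs $(X,Z)$ that satisfy the linear equations. It is a translate of $\mathcal L\times\mathcal L^\perp$, where $\mathcal L=\{D: A_j\bullet D=0\text{ for all }j\}$. The duality gap of $(X,Z)\in\mathcal M$ is $X\bullet Z$. A pair in $\mathcal M$ is *interior* if $X,Z\succ0$.

We use the existence of the central path in the following form [13]. If a translate of $\mathcal L\times\mathcal L^\perp$, for any subspace $\mathcal L$, contains a positive definite pair, then for every $\mu>0$ it contains a positive definite pair with $XZ=\mu I$.

### 2.1 Ample cones

The *ratio* $\rho(K)$ of a closed convex cone $K\subseteq\mathcal S^n_+$ is the least $\rho\ge1$ such that

$$P+(\rho-1)\frac{\mathrm{tr}\,P}{n}I\in K\quad\text{for all }P\succeq0,\tag{1}$$

and $\rho(K)=\infty$ if there is none. Thus $K$ contains the unit trace section of $\mathcal S^n_+$, shrunk by the factor $\rho$ towards $I/n$. This is the measure used in [9, 21]. The algorithm needs a somewhat stronger property.

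**Definition 2.1** *A convex cone $K\subseteq\mathcal S^n_+$ is $k$-ample if*

$$sI+E+P\in K\quad\text{whenever}\quad E\in\mathcal S^n,\quad P\succeq0,\quad s\ge20\|E\|_{(k)}+\frac2k\,\mathrm{tr}\,P .$$

**Lemma 2.2** *Let $K$ be $k$-ample and $Y\in K^*$. Then $\mathrm{tr}\,Y\ge0$, and*

$$Y\bullet(E+P)\ge-\Big(20\|E\|_{(k)}+\frac2k\,\mathrm{tr}\,P\Big)\mathrm{tr}\,Y\quad\text{for all }E\in\mathcal S^n,\ P\succeq0.\tag{2}$$

*In particular $Y\succeq-\frac2k(\mathrm{tr}\,Y)I$, and $\mathrm{tr}\,Y=0$ only if $Y=0$.*

**Proof:** Take the inner product of $Y$ with the matrices in Definition 2.1, which include $I$. For the last sentence, use $E=0$ and $P$ of rank one. □

The two terms in Definition 2.1 match the following decomposition of a matrix and its inverse.

**Lemma 2.3** *Let $U\succ0$ and $w=\mathrm{tr}(U+U^{-1}-2I)$. There are $F\in\mathcal S^n$ and $P,Q\succeq0$ with*

$$U=I-F+P,\qquad U^{-1}=I+F+Q,\qquad \|F\|\le1,\qquad \|F\|_F^2\le w=\mathrm{tr}(P+Q).$$

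**Proof:** Diagonalize $U$ and consider one eigenvalue $u$. If $u\le1$, take $(f,p,q)=(1-u,\ 0,\ u+u^{-1}-2)$. If $u>1$, take $(f,p,q)=(u^{-1}-1,\ u+u^{-1}-2,\ 0)$. In both cases $|f|\le1$ and $f^2\le u+u^{-1}-2$. □

### 2.2 Scaling and centrality

Let $(X,Z)$ be interior, and put $\mu=X\bullet Z/n$. There is an invertible $L$ such that

$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=:\sqrt\mu\,V,\tag{3}$$

see [16, 23]. Any such $L$ may be used. The eigenvalues of $V$ are the square roots of those of $XZ/\mu$. Hence

$$\|V\|_F^2=n,\qquad \|V-I\|_F^2=2(n-\mathrm{tr}\,V).\tag{4}$$

We express other pairs $(X',Z')$ in the scaled variables

$$\bar X=\mu^{-1/2}L^{-1}X'L^{-\mathrm T},\qquad \bar Z=\mu^{-1/2}L^{\mathrm T}Z'L.\tag{5}$$

This maps $\mathcal M$ onto $\bar{\mathcal M}=(V+\bar{\mathcal L})\times(V+\bar{\mathcal L}^\perp)$ for a subspace $\bar{\mathcal L}$, and it divides duality gaps by $\mu$. Since $(\bar X-V)\bullet(\bar Z-V)=0$,

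$$\bar X\bullet\bar Z=V\bullet(\bar X+\bar Z)-n\quad\text{on }\bar{\mathcal M}.\tag{6}$$

We fix the following constants, which have not been optimized:

$$\alpha=10^{-8},\qquad\beta=\frac1{25},\qquad\omega=\beta^2k,\qquad\delta=\frac\alpha5\sqrt{\frac\omega n}=\frac{\alpha\beta}{5}\sqrt{\frac kn}.$$

The neighborhood $\mathcal N_k$ consists of the interior pairs with

$$V\succeq(1-\beta)I,\qquad\|V-I\|_F^2\le\omega .$$

The first condition is that of a one-sided wide neighborhood [14]. The second bounds the angle between $V$ and $I$, as in [5], but allows an angle of order $\sqrt{k/n}$. The central path lies in $\mathcal N_2$, and $\mathcal N_2\subseteq\mathcal N_k$.

### 2.3 The algorithm

Fix a $k$-ample cone $K$, and put $M=(1-\alpha)V+\alpha I$. Let $\mathcal C(V)$ be the set of $\bar X\oplus\bar Z$ for which there exist $t\ge0$ and $E,P,Q\in\mathcal S^n$ with

$$\bar X=tM-E+P\in K,\qquad \bar Z=tM+E+Q\in K,\tag{7}$$

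$$2000\alpha tI\pm E\in K,\qquad\|E\|_F\le2\alpha\sqrt\omega\,t,\tag{8}$$

$$P,Q\in K^*,\qquad\mathrm{tr}(P+Q)\le\frac{\alpha\omega}{50}\,t,\qquad V\bullet(P+Q)\le\frac32\alpha\omega\,t.\tag{9}$$

This is a convex cone inscribed in $\mathcal S^{2n}_+$. Its description uses four copies of $K$, two copies of $K^*$, one second order cone and linear constraints. An iteration solves

$$\min\{\bar X\bullet\bar Z:\ (\bar X,\bar Z)\in\bar{\mathcal M},\ \bar X\oplus\bar Z\in\mathcal C(V)\}.\tag{10}$$

By (6), the objective is affine on the feasible set.

> **Input:** a $k$-ample cone $K$, a pair $(X^0,Z^0)\in\mathcal N_k$, and $0<\epsilon\le1/2$.
>
> $i:=0$
>
> **while** $X^i\bullet Z^i>\epsilon\,X^0\bullet Z^0$ **do**
>
> 1. Compute $\mu$, $L$ and $V$ for $(X^i,Z^i)$ from (3).
> 2. Solve (10).
> 3. Undo the scaling (5) to obtain $(X^{i+1},Z^{i+1})$, and increase $i$ by one.

Figure 1: Cone affine scaling with an ample cone

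## 3 A step that reduces the duality gap

In Sections 3 and 4, $K$ is $k$-ample and the current pair lies in $\mathcal N_k$. Writing $\Phi=\|V-I\|_F^2\le\omega$, we obtain from (4) that

$$\mathrm{tr}\,M=n-\frac{(1-\alpha)\Phi}2,\qquad V\bullet M=n-\frac{\alpha\Phi}2.\tag{11}$$

We construct a feasible solution of (10) from a central point of a shifted problem. This solution is needed only in the analysis. Let

$$\sigma=100\alpha,\qquad B=(\sigma-\alpha)I+(\alpha+\delta)V\succ0 .$$

The manifold $(B+\bar{\mathcal L})\times(B+\bar{\mathcal L}^\perp)$ contains $(B,B)$. It therefore contains a pair $(\sigma U,\sigma U^{-1})$ with $U\succ0$. Define

$$\hat X=\frac{M+\sigma(U-I)}{1+\delta},\qquad\hat Z=\frac{M+\sigma(U^{-1}-I)}{1+\delta},\qquad R=\sigma(U+U^{-1}-2I)\succeq0 .$$

Since $M-\sigma I+B=(1+\delta)V$, we have $(\hat X,\hat Z)\in\bar{\mathcal M}$.

**Lemma 3.1** *We have $\mathrm{tr}\,R\le0.015\,\alpha\omega$ and $V\bullet R\le1.44\,\alpha\omega$.*

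**Proof:** Expanding $(\sigma U-B)\bullet(\sigma U^{-1}-B)=0$ gives $B\bullet R=\|B-\sigma I\|_F^2$. Moreover,

$$\|B-\sigma I\|_F=\|\alpha(V-I)+\delta V\|_F\le\alpha\sqrt\omega+\delta\sqrt n=1.2\,\alpha\sqrt\omega .$$

Hence $99\alpha\,\mathrm{tr}\,R+(\alpha+\delta)\,V\bullet R\le1.44\,\alpha^2\omega$. Both terms on the left are nonnegative. □

**Lemma 3.2** *The pair $(\hat X,\hat Z)$ is feasible for (10). It has a representation (7)–(9) in which $\|E\|_F\le\sqrt{3/2}\,\alpha\sqrt\omega\,t$.*

**Proof:** By homogeneity, it suffices to represent $(1+\delta)(\hat X\oplus\hat Z)$ with $t=1$. Lemma 2.3 gives

$$\sigma(U-I)=-E+P,\qquad\sigma(U^{-1}-I)=E+Q,$$

where $P,Q\succeq0$, $P+Q=R$, and

$$\|E\|\le\sigma,\qquad\|E\|_F^2\le\sigma\,\mathrm{tr}\,R\le\tfrac32\alpha^2\omega .$$

Thus $\|E\|_{(k)}\le100\alpha$, and (8) follows from ampleness. Condition (9) follows from Lemma 3.1 and $\mathcal S^n_+\subseteq K^*$.

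For (7), note that $M-I\succeq-\beta I$ and $\|M-I\|_F\le\beta\sqrt k$. Cutting off the eigenvalues of $M-I$ at $\beta$ gives $M=I+E_0+P_0$ with

$$\|E_0\|_{(k)}\le\beta,\qquad P_0\succeq0,\qquad\mathrm{tr}\,P_0\le\beta k,$$

where we used $(s-\beta)_+\le s^2/\beta$. Since

$$20(\beta+100\alpha)+\frac2k(\beta k+\alpha\omega)<1,$$

both $M-E+P$ and $M+E+Q$ lie in $K$. □

**Lemma 3.3** *We have $\hat X\bullet\hat Z\le n/(1+\delta)$.*

**Proof:** Since $\omega\le\beta^2n$, Lemma 3.1 gives $V\bullet R\le1.44\,\alpha\omega=7.2\,\delta\sqrt{\omega n}\le\delta n$. By (6) and (11),

$$\hat X\bullet\hat Z=\frac{2V\bullet M+V\bullet R}{1+\delta}-n\le\frac{(2+\delta)n}{1+\delta}-n=\frac n{1+\delta}.$$

□

## 4 The iteration bound

We now show that every feasible solution of (10) belongs to $\mathcal N_k$ after unscaling. This requires lower bounds on the smallest eigenvalue and on the trace of $(\bar X\bar Z)^{1/2}$.

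**Lemma 4.1** *If (7)–(9) hold with $t=1$, then $\bar X,\bar Z\succ0$ and*

$$\lambda_{\min}(\bar X\bar Z)^{1/2}\ge a_0:=(1-\beta)(1+\alpha\beta^2).$$

**Proof:** We have $M\succeq(1-\beta+\alpha\beta)I$. By Lemma 2.2 and (9), $P,Q\succeq-(\alpha\beta^2/25)I$. Therefore

$$\bar X\succeq aI-E,\qquad\bar Z\succeq aI+E,\qquad a:=1-\beta+\alpha\beta-\alpha\beta^2/25 .$$

As $K\subseteq\mathcal S^n_+$, condition (8) implies $\|E\|^2\le(2000\alpha)^2=\alpha\beta$. Furthermore $a-a_0\ge0.95\,\alpha\beta$ and $a+a_0\ge1.9$, so that $a^2-\|E\|^2\ge a_0^2$. It follows that $aI\pm E\succ0$ and

$$\bar X\succeq aI-E\succeq a_0^2(aI+E)^{-1}\succeq a_0^2\,\bar Z^{-1}.$$

□

**Lemma 4.2** *If (7)–(9) hold with $t=1$, then*

$$\mathrm{tr}\,(\bar X\bar Z)^{1/2}\ge\mathrm{tr}\,M-\frac{\alpha\omega}4 .$$

**Proof:** Let $\tilde L$ be a scaling matrix as in (3) for $(\bar X,\bar Z)$, and put $T=(\tilde L\tilde L^{\mathrm T})^{-1}$. Then

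$$2\,\mathrm{tr}\,(\bar X\bar Z)^{1/2}=\bar X\bullet T+\bar Z\bullet T^{-1}=M\bullet(T+T^{-1})+E\bullet(T^{-1}-T)+P\bullet T+Q\bullet T^{-1}.$$

Use Lemma 2.3 to write $T=I-F+P'$ and $T^{-1}=I+F+Q'$, with $w=\mathrm{tr}(P'+Q')$. Since $M\succeq I/2$,

$$M\bullet(T+T^{-1})\ge2\,\mathrm{tr}\,M+\frac w2 .$$

By (8),

$$E\bullet(T^{-1}-T)=E\bullet(2F+Q'-P')\ge-4\alpha\sqrt{\omega w}-2000\alpha w .$$

Finally, $\|F\|_{(k)}\le\max\{1,\sqrt{w/k}\}\le1+w/k$. Lemma 2.2 and (9) thus give

$$P\bullet T+Q\bullet T^{-1}\ge-\Big(20+\frac{22w}k\Big)\frac{\alpha\omega}{50}=-0.4\,\alpha\omega-0.44\,\alpha\beta^2w .$$

Adding the three estimates, we find

$$2\,\mathrm{tr}\,(\bar X\bar Z)^{1/2}\ge2\,\mathrm{tr}\,M-0.4\,\alpha\omega+\Big(\frac w4-4\alpha\sqrt{\omega w}\Big).$$

The term in brackets is at least $-16\alpha^2\omega\ge-0.1\,\alpha\omega$. □

**Lemma 4.3** *Every feasible solution of (10) corresponds to a pair in $\mathcal N_k$.*

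**Proof:** If $t=0$, then $E=P=Q=0$ by (8), (9) and Lemma 2.2, which contradicts (6). So $t>0$, and Lemmas 4.1 and 4.2 apply to $(\bar X/t,\bar Z/t)$. In particular, the new pair is interior.

By (9) and (11),

$$0<s:=V\bullet(\bar X+\bar Z)\le2nt\nu,\qquad\nu:=1+\frac{\alpha(3\omega-2\Phi)}{4n}\in[1,\,1+\alpha\beta^2].$$

Hence $\bar X\bullet\bar Z=s-n\le s^2/(4n)\le nt^2\nu^2$.

Let $V^+$ be the matrix in (3) for the new pair. Its eigenvalues are those of $(\bar X\bar Z)^{1/2}$ divided by $(\bar X\bullet\bar Z/n)^{1/2}$, and this divisor is at most $t\nu$. Lemma 4.1 therefore gives $V^+\succeq(1-\beta)I$, and Lemma 4.2 gives

$$\nu\,\mathrm{tr}\,V^+\ge n-\frac{(1-\alpha)\Phi}2-\frac{\alpha\omega}4 .$$

On the other hand,

$$\nu\Big(n-\frac\omega2\Big)\le n-\frac\omega2+\frac{\alpha(3\omega-2\Phi)}4 .$$

The first right-hand side exceeds the second by $(\frac12-\alpha)(\omega-\Phi)\ge0$. Thus $\mathrm{tr}\,V^+\ge n-\omega/2$. By (4), this says that $\|V^+-I\|_F^2\le\omega$. □

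**Theorem 4.4** *Let $K$ be a closed $k$-ample cone and let $(X^0,Z^0)\in\mathcal N_k$. The algorithm of Figure 1 is well defined, its iterates lie in $\mathcal N_k$, and*

$$X^{i+1}\bullet Z^{i+1}\le\Big(1+\frac{\alpha\beta}5\sqrt{\frac kn}\Big)^{-1}X^i\bullet Z^i .$$

*It therefore stops after $O(\sqrt{n/k}\,\log(1/\epsilon))$ iterations, with an absolute implied constant.*

**Proof:** Problem (10) is feasible by Lemma 3.2. Lemma 4.1 shows that $\bar X\bullet\bar Z\ge na_0^2t^2$, so $t$ is bounded on each level set. By (8), (9) and Lemma 2.2, so are $E$, $P$ and $Q$. Hence the minimum is attained. The remaining claims follow by induction from Lemmas 3.3 and 4.3. □

**Remark 4.5** The induction uses only that the next iterate is feasible for (10) and has scaled gap at most $n/(1+\delta)$. Any such point may be accepted, and then $K$ need not be closed. One may also replace $\mathcal C(V)$ by any subcone that contains $\hat X\oplus\hat Z$.

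## 5 Constructions of ample cones

### 5.1 Derivative cones and factor width cones

Let $e_j$ be the $j$-th elementary symmetric polynomial and $\lambda(Y)$ the vector of eigenvalues of $Y$. The *derivative cone* of degree $k$ is

$$\Lambda_k=\{Y\in\mathcal S^n:\ e_j(\lambda(Y))\ge0\text{ for }j=1,\dots,k\}.$$

It is the closed hyperbolicity cone of $e_k(\lambda(\cdot))$, so it is convex, and it contains $\mathcal S^n_+$ [17]. Both $\Lambda_k$ and $\Lambda_k^*$ have self-concordant barriers with parameter $k$ [10, 15]. The cone $\Lambda_2^*$ is the largest inscribed circular cone, considered in [5].

The *factor width cone* $\mathcal F_k$ consists of all sums of semidefinite matrices that are supported on principal submatrices of order $k$. It is closed, and $\mathcal F_k^*$ consists of the matrices whose principal submatrices of order $k$ are semidefinite. As $e_j(\lambda(Y))$ is a sum of principal minors, $\mathcal F_k^*\subseteq\Lambda_k$; see [6]. Therefore

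$$\Lambda_k^*\subseteq\mathcal F_k\subseteq\mathcal S^n_+ .$$

**Lemma 5.1** *The cones $\Lambda_k^*$ and $\mathcal F_k$ are $k$-ample.*

**Proof:** It suffices to prove (2) for all $Y\in\Lambda_k$. Since $\mathrm{tr}\,Y\ge\|Y\|_F$ on $\Lambda_k$, we may assume $\mathrm{tr}\,Y=1$. By Lemma A.1, the eigenvalues of $Y$ that exceed $1/k$ sum to at most $16$, and the squares of the others sum to at most $16/k$. Hence

$$|Y\bullet E|\le16\|E\|+4\|E\|_F/\sqrt k\le20\|E\|_{(k)} .$$

The same lemma gives $Y\succeq-\frac2kI$, so that $Y\bullet P\ge-\frac2k\,\mathrm{tr}\,P$. □

### 5.2 A cone with polynomially many blocks

The cone $\mathcal F_k$ has $\binom nk$ blocks. We now show that polynomially many suffice, and that each block may itself be approximated.

Let $k=2h$ be even. Let $G$ be a random $n\times h$ matrix whose entries are four-wise independent and uniform on $\{\pm h^{-1/2}\}$. There is an explicit sample space of size $O(n^2k^2)$ for such a matrix [2]. Let $H$ be an independent copy of $G$, and put $W=[G\ \ H]/\sqrt2$. The entries of $W$ are four-wise independent and uniform on $\{\pm k^{-1/2}\}$. List its possible values as $W_1,\dots,W_N$, where $N=O(n^4k^4)$.

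For a closed convex cone $K_0\subseteq\mathcal S^k_+$, define

$$\mathcal W(K_0)=\Big\{D+\sum_{j=1}^NW_jB_jW_j^{\mathrm T}:\ D\succeq0\text{ diagonal},\ B_j\in K_0\Big\}.$$

Its dual consists of the matrices $Y$ with nonnegative diagonal and $W_j^{\mathrm T}YW_j\in K_0^*$ for all $j$. The construction is deterministic, and the expectations below are finite averages.

**Lemma 5.2** *If $K_0\subseteq\mathcal S^k_+$ has ratio at most $2$, then $\mathcal W(K_0)$ is $k$-ample.*

**Proof:** The cone is inscribed in $\mathcal S^n_+$ and contains $I$. By assumption,

$$S+\frac{\mathrm{tr}\,S}kI\in K_0\quad\text{for all }S\in\mathcal S^k_+.\tag{12}$$

We treat the two terms in Definition 2.1 separately.

Let $E\in\mathcal S^n$. Lemma A.3 gives $E=\mathbb E[B'H^{\mathrm T}]$, where $B'$ depends on $H$ and $\|B'\|\le\sqrt3\,\|E\|_{(h)}$. Since $B'$ has $h$ columns, $\|B'\|_{(h)}=\|B'\|$. For each value of $H$, apply Lemma A.3 again, now to $B'^{\mathrm T}$ and $G$. This yields an $h\times h$ matrix $B$, depending on $(G,H)$, with

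$$E=\mathbb E[GBH^{\mathrm T}],\qquad\|B\|\le3\|E\|_{(h)}\le b:=3\sqrt2\,\|E\|_{(k)} .$$

By (12), the block matrix in the identity

$$\mathbb E\Big[W\begin{bmatrix}2bI&B\\B^{\mathrm T}&2bI\end{bmatrix}W^{\mathrm T}\Big]=2bI+E$$

belongs to $K_0$. Hence $20\|E\|_{(k)}I+E\in\mathcal W(K_0)$.

Next let $P\succeq0$, and apply (12) to $S=W^{\mathrm T}PW$. By Lemma A.2, the cone $\mathcal W(K_0)$ contains

$$\mathbb E\Big[W\Big(S+\frac{\mathrm{tr}\,S}kI\Big)W^{\mathrm T}\Big]=\Big(1+\frac1k+\frac2{k^2}\Big)P+\frac{2\,\mathrm{tr}\,P}kI-\Big(\frac2k+\frac2{k^2}\Big)\mathrm{Diag}\,P .$$

Divide by the coefficient of $P$ and add a nonnegative diagonal matrix. This shows that $P+\frac2k(\mathrm{tr}\,P)I\in\mathcal W(K_0)$. □

**Theorem 5.3** *From any starting pair in $\mathcal N_2$, the duality gap of an SDP of order $n$ can be reduced by a factor $\epsilon\le1/2$ in each of the following ways.*

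1. *By $O(\sqrt{n/k}\log(1/\epsilon))$ cone programs, each with $O(n^4k^4)$ semidefinite constraints of order at most $k$.*
2. *By $O(\sqrt{n/k}\log(1/\epsilon))$ cone programs, each using one second order cone and six cones equal to $\mathcal F_k$ or $\mathcal F_k^*$. The same holds with $\Lambda_k^*$ in place of $\mathcal F_k$, and then each program has barrier parameter $O(k)$.*
3. *Given any closed convex cone $K_1\subseteq\mathcal S^n_+$ of finite ratio $\rho$, by $O(\sqrt\rho\log(1/\epsilon))$ cone programs, each using polynomially many copies of $K_1$, of $K_1^*$ and of second order cones.*
4. *By $O(\sqrt{n/\log n}\,\log(1/\epsilon))$ linear programs with polynomially many variables and constraints.*

**Proof:** We apply Theorem 4.4 and Remark 4.5.

For (1), round $k$ down to an even number and take $K=\mathcal W(\mathcal S^k_+)$. The second order cone in (8) can be written with $O(n^2)$ blocks of order two [4]. Statement (2) follows from Lemma 5.1.

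For (3), if $\rho>n/2$ we use the circular cone $\Lambda_2^*$. Otherwise let $k$ be the largest even integer not exceeding $n/\rho$, so that $k\ge n/(2\rho)$. Define

$$K_0=\Big\{B\in\mathcal S^k:\ B\oplus\frac{\mathrm{tr}\,B}{2k}I_{n-k}\in K_1\Big\}\subseteq\mathcal S^k_+ .$$

For $B=S+\frac{\mathrm{tr}S}kI$ with $S\succeq0$, the matrix in this definition is $(S\oplus0)+\frac{\mathrm{tr}S}kI$. It lies in $K_1$ by (1), because $1/k>(\rho-1)/n$. So $K_0$ has ratio at most $2$. For $S\ne0$ this matrix is even interior to $K_1$, since (1) makes $I$ an interior point. Thus $K_0$ is a linear section through the interior of $K_1$, and $K_0^*$ is a linear image of $K_1^*$. Take $K=\mathcal W(K_0)$.

For (4), let $k=2\lceil\frac12\log_2n\rceil$. By [3, Proposition 10], there is a polyhedral cone $K_0\subseteq\mathcal S^k_+$ of ratio at most $2$ with $2^{O(k)}$ generators. (The real case follows from the Hermitian case by taking real parts.) Take $K=\mathcal W(K_0)$. By [4], there is a projection of a polyhedron of size $O(n^2)$ that lies between the Frobenius balls of radii $\sqrt{3/2}\,\alpha\sqrt\omega$ and $2\alpha\sqrt\omega$. Use it in place of the ball in (8). By Lemma 3.2, the resulting subcone of $\mathcal C(V)$ still contains $\hat X\oplus\hat Z$. □

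## 6 Lower bounds

### 6.1 The reduction in one step

The square root of the ratio limits the progress of a step. This is so even from a perfectly centered pair, and even if the dual variable may range over the whole semidefinite cone.

**Theorem 6.1** *Let $K\subseteq\mathcal S^n_+$ be a closed convex cone containing $I$, and let $1<\rho<\rho(K)$. There is an SDP with one equality constraint such that $(I,I)\in\mathcal M$ and*

$$X\bullet Z\ge\frac{\sqrt\rho-1}{\sqrt\rho+1}\,n\quad\text{for all }(X,Z)\in\mathcal M\text{ with }X\in K,\ Z\succeq0 .$$

**Proof:** Since (1) fails, there is a unit vector $v$ with $nvv^{\mathrm T}+(\rho-1)I\notin K$. Separation gives $Y\in K^*$ with $n\,v^{\mathrm T}Yv+(\rho-1)\,\mathrm{tr}\,Y<0$. Also $\mathrm{tr}\,Y\ge0$. After adding a positive multiple of $I\in K^*$ and rescaling, we may assume that $\mathrm{tr}\,Y=n$ and $v^{\mathrm T}Yv=1-\rho$.

Put $a=1/(1+\sqrt\rho)$, $X'=an\,vv^{\mathrm T}$ and $Z'=aY$. Then

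$$(X'-I)\bullet(Z'-I)=n\big((1-a)^2-a^2\rho\big)=0 .$$

Choose $C=I$, $A_1=Z'-I$ and $b_1=\mathrm{tr}\,A_1$. Both $(I,I)$ and $(X',Z')$ lie in $\mathcal M$, and $X\bullet Z=\mathrm{tr}\,X+\mathrm{tr}\,Z-n$ on $\mathcal M$.

For $(X,Z)$ as in the statement, the pairs $(X,Z')$ and $(X',Z)$ also lie in $\mathcal M$, and their inner products are nonnegative. So $\mathrm{tr}\,X$ and $\mathrm{tr}\,Z$ are at least $(1-a)n$, and $X\bullet Z\ge(1-2a)n$. □

The theorem applies to any method that picks its cone from the current iterate alone, as the algorithm of [5] and that of Figure 1 do. If $J$ is the all-one matrix, then $kI-J\in\mathcal F_k^*$. Testing (1) with $P=J$ against this matrix shows that

$$\rho(\Lambda_k^*)\ge\rho(\mathcal F_k)\ge\frac{n-1}{k-1}.$$

For these two cones, the guaranteed decrease per iteration in Theorem 4.4 is therefore best possible up to a constant factor.

For general block descriptions we can use a result of Song and Parrilo [21, Theorem 2]. In our terms, it states that if an inscribed cone of ratio $\rho$ is a linear image of a section of $(\mathcal S^k_+)^N$, then

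$$\log N\ge c\,\min\Big\{\sqrt{n/\rho},\ \frac n{\rho k}\Big\}$$

for an absolute constant $c>0$. For $N=n^{O(1)}$ this gives $1/\sqrt\rho=O(\sqrt{k/n}\,\log n)$. Among all such cones chosen independently of the constraints, the decrease per iteration in Theorem 5.3(1) is thus optimal up to a factor $O(\log n)$.

### 6.2 The total number of iterations

For $\Lambda_k^*$ we can bound the length of an entire run. Here the iterates and the scaling matrices may be chosen with full knowledge of the problem.

**Theorem 6.2** *Let $n$ be even, $k\le n/6400$ and $\theta=40\sqrt{k/n}$. Consider the problem of minimizing $\mathrm{tr}\,X$ over the matrices $X\succeq0$ whose leading block of order $n/2$ is the identity. Let $(X^i,Z^i)$ be interior pairs with $X^0=Z^0=I$. Suppose that*

$$L_i^{-1}X^{i+1}L_i^{-\mathrm T}\in\Lambda_k^*,\qquad L_i^{\mathrm T}Z^{i+1}L_i\in\Lambda_k^*,$$

*where $L_i$ satisfies (3) for $(X^i,Z^i)$. Then*

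$$X^i\bullet Z^i\ge\frac n5\Big(\frac{1-\theta}{1+\theta}\Big)^{2i}.$$

*Reducing the gap by a factor $\epsilon\le1/10$ thus takes $\Omega(\sqrt{n/k}\,\log(1/\epsilon))$ iterations.*

**Proof:** Note that $\theta\le1/2$. Say that a number is *near* $a$ if it lies in $[(1-\theta)a,(1+\theta)a]$. Let $S_i=L_i^{-1}X^iL_i^{-\mathrm T}=L_i^{\mathrm T}Z^iL_i$. We show by induction that all but at most $n/5$ eigenvalues of $S_i$ are near a number

$$v_i\ge\Big(\frac{1-\theta}{1+\theta}\Big)^i .$$

This holds for $i=0$ with $v_0=1$.

Let $\tilde X$ and $\tilde Z$ be the two matrices in the hypothesis. By Lemma A.4, all but at most $n/10$ eigenvalues of $\tilde X$ are near some $a>0$. The same holds for $\tilde Z$ with some $b>0$.

The leading block of a primal feasible matrix is fixed, and so is the trailing block of a dual slack. Hence the quadratic forms of $\tilde X-S_i$ and $\tilde Z-S_i$ each vanish on a subspace of dimension $n/2$. Since $\frac12+\frac15+\frac1{10}<1$, there is a unit vector $u$ such that $u^{\mathrm T}\tilde Xu=u^{\mathrm T}S_iu$ is near both $a$ and $v_i$. Thus $a\ge\frac{1-\theta}{1+\theta}v_i$, and likewise for $b$.

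The eigenvalues of $S_{i+1}$ are the square roots of those of $\tilde X\tilde Z$. With eigenvalues in decreasing order, Weyl's inequality reads

$$\lambda_{p+q+1}(\tilde X\tilde Z)\le\lambda_{p+1}(\tilde X)\,\lambda_{q+1}(\tilde Z).$$

Applying it to the two matrices and to their inverses, we see that all but at most $n/5$ eigenvalues of $S_{i+1}$ are near $v_{i+1}:=\sqrt{ab}$. This completes the induction. Finally,

$$X^i\bullet Z^i=\|S_i\|_F^2\ge\tfrac45n(1-\theta)^2v_i^2\ge\tfrac15nv_i^2 .$$

□

By (7), the algorithm of Figure 1 with $K=\Lambda_k^*$ generates a sequence of this kind. For these cones, and $n$ and $k$ as in Theorem 6.2, the worst-case number of iterations from a central start is therefore $\Theta(\sqrt{n/k}\,\log(1/\epsilon))$.

## 7 Concluding remarks

The factor $\sqrt n$ in [5] can now be read as the square root of the ratio of the circular cone. It decreases as the inscribed cone improves. When $k$ is a fixed fraction of $n$, the number of iterations is $O(\log(1/\epsilon))$, independently of the dimension.

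These results do not lower the arithmetic complexity of SDP. The subproblems have no known closed form solution, and our constants are far from practical. With derivative cones, the iteration factor $\sqrt{n/k}$ and the square root of the barrier parameter of a subproblem multiply to the usual order $\sqrt n$.

For block descriptions, we have proved near-optimality of the guaranteed decrease in one iteration only. A bound on the total number of iterations, as in Theorem 6.2, is not proved here for those cones.

## A Technical Lemmas

The first estimate below is known; see [6].

**Lemma A.1** *Let $y$ be the vector of eigenvalues of a matrix in $\Lambda_k$ with trace one. Then*

$$\min_iy_i\ge-\frac1{k-1},\qquad\sum_{i=1}^n\frac{y_i^2}{1+k(y_i)_+}\le\frac8k .$$

**Proof:** The diagonal matrices in $\Lambda_k$ form a convex cone $\Gamma\subseteq\mathbb R^n$. It is invariant under permutations and contains $\mathbb R^n_+$.

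Suppose that $y_1=a<0$. Averaging the other entries gives $(a,b,\dots,b)\in\Gamma$ with $(n-1)b=1-a>0$. The inequality $e_k\ge0$ then reads $ka+(n-k)b\ge0$. Hence $ka\ge-(1-a)$, which is the first estimate.

Let $y^{(i)}$ be $y$ with its $i$-th entry deleted. Increasing $y_i$ by any $s\ge0$ keeps $y$ in $\Gamma$, so $e_{j+1}(y)+s\,e_j(y^{(i)})\ge0$ for $j\le k-1$. Thus $e_j(y^{(i)})\ge0$ for $j\le k-1$. Define

$$q(x)=\exp(x)\prod_{i=1}^n(1+xy_i)=\sum_ja_jx^j,\qquad q_i(x)=\frac{q(x)}{1+xy_i}=\sum_ja_{j,i}x^j,$$

and put $a_{-1,i}=0$. We have $a_{j,i}=\sum_{l\le j}e_l(y^{(i)})/(j-l)!$, and similarly for $a_j$. So $a_j>0$ for $0\le j\le k$, and

$$a_{j,i}>0,\qquad a_{j-1,i}\le j\,a_{j,i}\qquad\text{for }0\le j\le k-1 .$$

From $q'=q+\sum_iy_iq_i$ and $q_i=q-xy_iq_i$ we get $q'=2q-x\sum_iy_i^2q_i$. In terms of coefficients,

$$(j+1)a_{j+1}=2a_j-\sum_iy_i^2\,a_{j-1,i}.$$

Taking $j=k-1$ and $j=k-2$ yields

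$$\sum_iy_i^2\,a_{k-2,i}\le2a_{k-1}\le\frac4{k-1}a_{k-2}\le\frac8k\,a_{k-2}.$$

Since $a_{k-2}=a_{k-2,i}+y_i\,a_{k-3,i}\le(1+k(y_i)_+)\,a_{k-2,i}$, the second estimate follows. □

**Lemma A.2** *Let $G$ be a random $n\times h$ matrix whose entries are four-wise independent and uniform on $\{\pm h^{-1/2}\}$. Let $\Pi=GG^{\mathrm T}$. Then $\mathbb E\,\Pi=I$, and for all $Y\in\mathcal S^n$,*

$$\mathbb E[\Pi Y\Pi]=Y+\frac1h\big(Y+(\mathrm{tr}\,Y)I-2\,\mathrm{Diag}\,Y\big),\qquad\mathbb E[(\Pi\bullet Y)\Pi]=(\mathrm{tr}\,Y)I+\frac2h(Y-\mathrm{Diag}\,Y).$$

**Proof:** All expressions have degree at most four, so we may take the entries to be independent. Write $\Pi=\frac1h\sum_lg_lg_l^{\mathrm T}$ with sign vectors $g_l$. In the two formulas, each pair of distinct columns contributes $Y/h^2$ and $(\mathrm{tr}\,Y)I/h^2$ respectively. In both, each repeated column contributes $h^{-2}$ times

$$\mathbb E[(g^{\mathrm T}Yg)\,gg^{\mathrm T}]=(\mathrm{tr}\,Y)I+2Y-2\,\mathrm{Diag}\,Y .$$

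□

The next proof uses the truncation method of Haagerup and Musat [11].

**Lemma A.3** *Let $G$ be as in Lemma A.2, and let $A$ be a matrix with $n$ columns. There is a matrix $B$, depending on $G$, such that*

$$A=\mathbb E[BG^{\mathrm T}]\qquad\text{and}\qquad\|B\|\le\sqrt3\,\|A\|_{(h)}\ \text{ for every value of }G .$$

**Proof:** Assume $\|A\|_{(h)}=1$ and put $S=AG$. Obtain $B_0$ by cutting off the singular values of $S$ at $\tau=\sqrt3/2$, and let $S'=S-B_0$. Since $(s-\tau)_+\le s^2/(4\tau)$, we have $S'S'^{\mathrm T}\preceq(SS^{\mathrm T})^2/12$. By Lemma A.2,

$$\mathbb E[(SS^{\mathrm T})^2]=A\,\mathbb E[\Pi A^{\mathrm T}A\Pi]\,A^{\mathrm T}\preceq3AA^{\mathrm T}.$$

The residual is $A'=A-\mathbb E[B_0G^{\mathrm T}]=\mathbb E[S'G^{\mathrm T}]$. For any $u$ and any unit vector $v$, the Cauchy–Schwarz inequality gives

$$(u^{\mathrm T}A'v)^2\le\mathbb E\|S'^{\mathrm T}u\|^2\ \mathbb E\|G^{\mathrm T}v\|^2\le\tfrac14\,u^{\mathrm T}AA^{\mathrm T}u .$$

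Thus $A'A'^{\mathrm T}\preceq\frac14AA^{\mathrm T}$, and so $\|A'\|_{(h)}\le\frac12$. Repeat the construction on the successive residuals and add the resulting matrices. The sum $B$ satisfies $\|B\|\le2\tau$. □

**Lemma A.4** *Let $n$ be even, $k\le n/16$ and $\theta=40\sqrt{k/n}$. Let $X\in\Lambda_k^*$ be positive definite, and let $a$ be a median of its eigenvalues. At most $n/10$ eigenvalues of $X$ differ from $a$ by more than $\theta a$.*

**Proof:** Put $s=\sqrt{n/(4k)}\ge2$. Let $y$ have $n/2$ entries $1+s$ and $n/2$ entries $1-s$. The numbers $e_j=e_j(y)$ are the coefficients of $(1+2x-(s^2-1)x^2)^{n/2}$. Differentiating gives

$$(j+1)e_{j+1}=(n-2j)e_j-(s^2-1)(n-j+1)e_{j-1}.$$

We claim that $e_j\ge\frac n{2j}e_{j-1}>0$ for $1\le j\le k$. This is clear for $j=1$. If it holds for $j$, then

$$(j+1)e_{j+1}\ge(n-2js^2)e_j\ge\frac n2\,e_j .$$

So every symmetric matrix with spectrum $y$ lies in $\Lambda_k$.

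Choose such a matrix that commutes with $X$ and has the eigenvalue $1-s$ on the upper half of the spectrum of $X$. Its inner product with $X$ is nonnegative, which means that

$$\sum_i|\lambda_i(X)-a|\le\frac{\mathrm{tr}\,X}s .$$

In particular $\mathrm{tr}\,X\le na+\mathrm{tr}\,X/s$, so $\mathrm{tr}\,X\le2na$. The sum above is therefore at most $2na/s=\theta an/10$, and the lemma follows. □
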